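# Linear Private Function Retrieval with Few Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiding a linear function of $K$ files from each of $N$ replicated servers costs no more download than hiding the index of one file. However, the general scheme that shows this uses files whose number of layers (symbol positions) is doubly exponential in $K$. The private function retrieval (PFR) scheme of Mirmohseni and Maddah-Ali instead works in rounds of at most $N$ layers. We determine how far such schemes can be improved. For zero-error $GF(q)$-linear schemes with rounds of at most $B$ layers, where $N-1\le B\le K/(4N^2)$, we find the optimal rate exactly. It does not depend on $B$. It equals the rate of Mirmohseni and Maddah-Ali for two servers, and is strictly larger for more. We then consider zero-error schemes that are linear over a subfield $GF(r)$, where $q=r^m$. For fixed $N$ and $q$, and any file length $2^{o(K)}$ divisible by $N-1$, their optimal rate under expected download is $1-\frac1N+q^{-\lceil (N-1)/m\rceil K+o(K)}$.

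**Index Terms.** Private function retrieval, private computation, subpacketization, converse bounds.

## I. Introduction

A user who delegates a computation to remote servers may need to conceal which computation is being run. Download is the usual measure of the price of this privacy. The number of data positions that must be coded together also matters, since it determines the shortest files to which a scheme applies and the size of the systems that the user must solve.

In PFR [1], [2], each of $N$ non-colluding servers stores $K$ files. The user wants one of their $M=\frac{q^K-1}{q-1}$ non-parallel linear combinations over $GF(q)$. Mirmohseni and Maddah-Ali [1] found the capacity for $N=q=2$. For $q\ge N$ they proposed a scheme, organized in rounds of at most $N$ layers, with rate

$$R_{\rm MM}=\Big(1-\frac1N\Big)\Big(1+\frac1{(N-1)M^{N-1}}\Big).\tag{1}$$

Sun and Jafar [2] showed that the capacity is always

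$$C=\Big(1-\frac1N\Big)\Big(1+\frac1{N^K-1}\Big),$$

using files of $N^M$ layers. The extension to coded storage in [7] also uses lengths exponential in $M$. The rate $1-\frac1N$ is achievable with only $N-1$ layers [2], [8]. What is at stake is therefore the *excess* over $1-\frac1N$.

PFR contains private information retrieval (PIR) [3], whose capacity is also $C$ [4]. The effect of file length on PIR is well understood. The optimal worst-case download is known for every length [6], and under expected download $N-1$ layers already achieve capacity [5]. One might expect a similarly short scheme for PFR.

We show that, among linear schemes, there is none unless $N=q=2$. First, we find the exact optimal rate of $GF(q)$-linear schemes whose rounds have at most $B$ layers, for $N-1\le B\le K/(4N^2)$. For two servers it is (1). Second, we find the exponent of the optimal excess for subexponential file lengths divisible by $N-1$. For $GF(q)$-linear schemes it is the exponent in (1). When $N\ge3$ and $q$ is not prime, schemes that are linear over a proper subfield do exponentially better.

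The closest converse is that of Tian, Sun and Chen [5], which uses the equality conditions in the PIR converse of [4]. Our schemes operate below capacity, so those conditions cannot be assumed. Instead we count the low-rank requests that a query contains.

Section II sets up the model and Section III states the results. Sections IV–VI give the proofs.

## II. Problem Setting

There are $N\ge2$ servers, and we write $d=N-1$. The database is a uniformly random $K\times L$ matrix $W$ over $GF(q)$. Its rows are the files and its columns are the layers. Let $V=GF(q)^K$ and $U=GF(q)^L$. The user wants $v^TW$ for a nonzero $v\in V$.

A *request* is a $K\times L$ matrix $a\in V\otimes U$. It is answered by $\langle a,W\rangle=\sum_{k,i}a_{ki}W_{ki}$, and a zero request needs no answer. We identify the *query* to server $n$ with the span $A_n$ of its requests.

**Definition 1.** A (zero-error) *$GF(q)$-linear scheme* assigns to each $v\neq0$ a random tuple $(A_1,\dots,A_N)$ of subspaces, independent of $W$, with two properties.

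- *Correctness:* $v\otimes U\subseteq A_1+\dots+A_N$ always.
- *Privacy:* for each $n$, the distribution of $A_n$ does not depend on $v$.

Its download is $D=\sum_n\mathbb E\dim A_n$, and its rate is $R=L/D$.

Upper bounds on this rate also hold for the worst-case download used in [1].

**Definition 2.** A scheme has *width at most $B$* if, for every $v$ and every realization, the layers can be partitioned into *rounds* of at most $B$ layers so that each $A_n$ is spanned by requests that each involve a single round.

The partition may depend on $v$ and on the user's randomness, and the servers need not know it. The length $L$ is unrestricted. The binary scheme of [1] has width $1$, and its general scheme has width at most $N$. Taking file symbols in an extension field, as [1] does, amounts to running parallel copies and changes neither rate nor width.

If $q=r^m$, a *$GF(r)$-linear scheme* is defined in the same way, with the following changes. A request is answered by the trace of $\langle a,W\rangle$ to $GF(r)$, spans and dimensions are over $GF(r)$, and $R=mL/D$. Every $GF(r)$-linear functional of $W$ is such a trace.

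## III. Main Results

Our first theorem settles the case of small width. For $0\le k\le d$, let

$$y_k=\binom dk\prod_{i=0}^{k-1}\frac{q^K-q^i}{q^{i+1}-1},\qquad Y=y_1+\dots+y_d .$$

**Theorem 1.** *If $K\ge4N^2B$, every $GF(q)$-linear scheme of width at most $B$, with any file length, has rate at most*

$$R_0=\Big(1-\frac1N\Big)\Big(1+\frac1Y\Big).$$

*For all $q$ and $K\ge N$, the rate $R_0$ is achieved with $L=N-1$. It is also achieved, for a larger $L$, by a scheme of width at most $N-1$ whose download is constant.*

**Remark 1.** For $N=2$ we have $Y=M$, so $R_0=R_{\rm MM}$. Thus no two-server $GF(q)$-linear scheme of width at most $K/16$ improves on (1).

**Remark 2.** For $N\ge3$ we have $R_0>R_{\rm MM}$. Indeed, $y_k\le d\binom{d-1}{k-1}M(M-1)^{k-1}$, strictly for $k=2$, and so $Y<dM^d$. As $K\to\infty$, the ratio of the two excesses tends to $d\prod_{i=1}^d\frac{q^i-1}{q-1}$.

The second theorem allows much wider coding, and linearity over any subfield. It restricts the file length rather than the width.

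**Theorem 2.** *Fix $N$ and $q=r^m$, and let $j=\lceil d/m\rceil$. Let $R^*(K,L)$ be the best rate of a $GF(r)$-linear scheme with $K$ files of $L$ layers. For every $\varepsilon>0$ there are constants $c_0,\gamma$, independent of $K$ and $L$, such that*

$$R^*(K,L)\le1-\frac1N+c_0L^\gamma(q^{-j}+\varepsilon)^K.\tag{2}$$

*If $d$ divides $L$, then*

$$R^*(K,L)\ge1-\frac1N+\frac{d^2}{NmL}\,q^{-jK}.\tag{3}$$

*In particular, if $d\mid L$ and $L=2^{o(K)}$, the optimal excess is $q^{-jK+o(K)}$.*

**Remark 3.** For $m=1$ this is the order $q^{-(N-1)K}$ of the excess in (1). For $N=3$ and $q=4$, passing from $GF(4)$-linear to $GF(2)$-linear schemes raises the excess from about $16^{-K}$ to about $4^{-K}$.

**Corollary 1.** *Fix $(N,q)\ne(2,2)$. A scheme that is linear over a subfield of $GF(q)$, and attains a fixed positive fraction of the excess of $C$, needs $L\ge2^{\Omega(K)}$.*

This follows from (2), because $q^j\ge2^d\ge N$, and $q^j=N$ only if $N=q=2$. Nonlinear schemes, and the precise tradeoff at exponential lengths, remain open.

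## IV. PFR Scheme with $N-1$ Layers (Achievability Proof of Theorem 1)

As in Shah, Rashmi and Ramchandran [9], the user sends one base request and $d$ shifts of it. As in [5], the saving comes from an occasional zero request. The new ingredient is the distribution of the ranks of the requests.

Let $\pi_k=\frac{q^k-1}{q^K-1}$ be the fraction of nonzero vectors of $V$ that lie in a given $k$-dimensional subspace. With $y_{d+1}=0$, the definition of $y_k$ gives

$$(k+1)\pi_{k+1}y_{k+1}=(d-k)(1-\pi_k)y_k,\qquad0\le k\le d.\tag{4}$$

Put $\tau_k=\frac{N(1-\pi_k)y_k}{(k+1)(Y+1)}$. By (4),

$$\frac{k+1}N\tau_k=\frac{(1-\pi_k)y_k}{Y+1},\qquad\frac{d-k}N\tau_k=\frac{\pi_{k+1}y_{k+1}}{Y+1}.\tag{5}$$

Summing both identities over $k$ shows that $\sum_{k=0}^d\tau_k=1$. Let $L=d$.

**Step 1.** The user draws $k$ with probability $\tau_k$.

**Step 2.** The user draws a uniform ordered basis $u_1,\dots,u_d$ of $U$. The user also draws $v_1,\dots,v_k$ uniformly, subject to $v,v_1,\dots,v_k$ being linearly independent.

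**Step 3.** The user assigns the requests

$$a_0=\sum_{i=1}^kv_i\otimes u_i,\qquad a_i=a_0+v\otimes u_i\quad(1\le i\le d)$$

to the servers by a uniform permutation.

### A. Proof of correctness

The differences $a_i-a_0=v\otimes u_i$ span $v\otimes U$.

### B. Proof of privacy

The requests $a_0,\dots,a_k$ have rank $k$, and their column spaces avoid $v$. The other $d-k$ requests have rank $k+1$, and their column spaces contain $v$.

By (5), a given server therefore receives rank $k$ with probability $y_k/(Y+1)$. Given that rank, the column space contains $v$ with probability $\pi_k$, just as for a uniform matrix of rank $k$.

The distribution is invariant under $GL(U)$ and under the stabilizer of $v$ in $GL(V)$. These act transitively on the rank-$k$ matrices whose column spaces contain $v$, and also on the remaining rank-$k$ matrices. Hence the request is uniform given its rank, whatever $v$ is.

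Each server is silent with probability $1/(Y+1)$, so $D=NY/(Y+1)$ and $R=R_0$.

To make the download constant we enumerate the randomness, as in [1]. The probabilities above are rational, so the randomness can be taken uniform on a finite set $\Omega$ that does not depend on $v$. Use $|\Omega|$ rounds of $d$ layers, and assign the outcomes to the rounds by a uniform bijection. Each server then sees a fixed multiset of requests in uniformly random order. ∎

## V. Schemes of Small Width (Converse Proof of Theorem 1)

In the scheme above, a silent server forces requests of rank one, which force requests of rank two, and so on. We show that every scheme of small width obeys the same balance, up to errors that cost more than they save.

### A. Low-rank requests

For a space $E$ of matrices, let $\operatorname{row}E\subseteq U$ and $\operatorname{col}E$ be the sums of the row spaces and of the column spaces of its members. Let $\rho(E)=\dim\operatorname{row}E$.

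A bar denotes the image in $(V/\langle v\rangle)\otimes U$. The row space of $\bar a$ equals that of $a$ if $v\notin\operatorname{col}a$. Otherwise it is a hyperplane in that of $a$.

For a space $A$, let $A^{(k)}$ be the span of its members of rank at most $k$. Let $F_k(A)$ be the smallest subspace of $A^{(k+1)}$ that maximizes

$$f(E)=(k+1)\dim E-\rho(E).$$

It exists because $f(E+E')+f(E\cap E')\ge f(E)+f(E')$, so maximizers are closed under intersection. This is the usual construction of a step in a Harder–Narasimhan filtration.

Both operations respect direct sums $A=A'\oplus A''$ with independent row spaces. For $A^{(k)}$, this holds because the two projections do not increase rank. For $F_k$, take $E\subseteq A^{(k+1)}$, let $E'=E\cap A'$, and let $E''$ be the projection of $E$ to $A''$. Then $\dim E=\dim E'+\dim E''$ and $\rho(E)\ge\rho(E')+\rho(E'')$. So the maxima of $f$ add, and every maximizer meets $A'$ in a maximizer. The same holds for $A''$, which gives $F_k(A)=F_k(A')\oplus F_k(A'')$.

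Call a space *split* if it has a basis whose members have independent row spaces. By the previous paragraph, if $A$ is split, then $A^{(k)}$ is spanned by the members of rank at most $k$ of such a basis. Likewise, if $A^{(k+1)}$ is split, then $F_k(A)=A^{(k)}$.

For each query, take the finest partition of the layers over which it decomposes as a direct sum. It exists because a common refinement of two such partitions is another. We call the summands the *components* of the query. They depend on the query alone, and each lies within one round. For a component $A$ we use the following terms.

- Its *depth* $\kappa$ is the largest $k\in\{0,\dots,N\}$ for which $A^{(k)}$ is split.
- Fix a splitting basis of $A^{(\kappa)}$, depending only on $A$. Its members of rank at most $d$ are the *atoms* of $A$.
- $A$ is *small* if $\dim A\le2B$.
- $A$ is *hit* if $v\in\operatorname{col}A^{(N)}$.

A component has no more atoms than layers. If $\kappa<N$, then $A$ is not split, so it has at most $\dim A-1$ atoms.

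### B. An inequality for one round

In this subsection, $A_1,\dots,A_N$ denote the parts of the queries in one round of $b$ layers, and $\Sigma$ is their sum. Correctness gives $\dim\Sigma=b+\dim\bar\Sigma$. Therefore

$$\begin{aligned}w&:=N\Big(\sum_n\dim A_n-\dim\Sigma\Big)+\sum_n(\dim\bar\Sigma-\dim\bar A_n)\\&=\sum_n\dim\big(A_n\cap(v\otimes U)\big)+d\sum_n\dim A_n-Nb.\end{aligned}\tag{6}$$

The integer $w$ is nonnegative. It vanishes exactly when the sum of the $A_n$ is direct and all the $\bar A_n$ coincide; these correspond to properties P1 and P2 of [5]. Call the round *regular* if $w=0$ and all its components are small. Define

$$\Theta(E)=N\rho(E)-d\rho(\bar E)-N\dim E+\dim\bar E .$$

**Lemma 1.** *If $E_1,\dots,E_N$ have a direct sum and a common image $\bar E$, then $\sum_n\Theta(E_n)\ge0$.*

*Proof.* The kernel of the surjection $\bigoplus E_n\to\bar E$ lies in $v\otimes\sum_n\operatorname{row}E_n$. Each $\operatorname{row}E_n$ contains $\operatorname{row}\bar E$. Hence

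$$\sum_n\dim E_n-\dim\bar E\le\sum_n\rho(E_n)-d\rho(\bar E).$$

Multiplying by $N$ gives the claim. ∎

Let $0\le k<d$. Define $\Theta_k(A)$ and $\Theta'_k(A)$ as the values of $\Theta$ on the preimages in $A$ of $(\bar A)^{(k)}$ and of $F_k(\bar A)$, respectively. Both are additive over components. By Lemma 1, in a regular round,

$$\sum_A\Theta_k(A)\ge0,\qquad\sum_A\Theta'_k(A)\ge0,\tag{7}$$

where the sums run over the components of all $N$ queries in that round.

We compare these quantities with $\widehat\Theta_k(A)$, the sum of $\Theta(\langle a\rangle)$ over the atoms with $\operatorname{rank}\bar a\le k$. For an atom of rank $i$,

$$\Theta(\langle a\rangle)=\begin{cases}i-d,&v\notin\operatorname{col}a,\\ i,&v\in\operatorname{col}a,\ i\ge2,\\0,&v\in\operatorname{col}a,\ i=1.\end{cases}\tag{8}$$

**Lemma 2.** *Let $c=N^2B$. For every component and $0\le k<d$,*

$$\begin{aligned}\Theta_k&\le\widehat\Theta_k+c\,\mathbf 1\{\kappa\le k,\ \text{hit}\},\\ \Theta'_k&\le\widehat\Theta_k-\mathbf 1\{\kappa\le k\}+c\,\mathbf 1\{\kappa\le k+1,\ \text{hit}\}.\end{aligned}$$

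*Proof.* We always have $\Theta_k,\Theta'_k\le NB$ and $\widehat\Theta_k\ge-dB$. Since $NB+dB+1\le c$, each inequality holds when its last indicator is $1$. It remains to treat large depth, and components that are not hit.

Suppose $\kappa\ge k+1$. Every $a\in A$ with $\operatorname{rank}\bar a\le k$ lies in the split space $A^{(k+1)}$. The images of its basis members still have independent row spaces. So the preimage of $(\bar A)^{(k)}$ is spanned by the atoms whose images have rank at most $k$, and $\Theta_k=\widehat\Theta_k$. If $\kappa\ge k+2$, the same argument shows that $(\bar A)^{(k+1)}$ is split. Then $\Theta'_k=\Theta_k=\widehat\Theta_k$.

Now suppose $A$ is not hit. The bar map is then injective on $A$ and preserves row spaces on $A^{(N)}$. It maps $A^{(i)}$ onto $(\bar A)^{(i)}$ for each $i\le d$. Let $E_0=A^{(\min(\kappa,k))}$ and

$$g(E)=\rho(E)-d\dim E=-f(E)-(d-k-1)\dim E .$$

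Then $\widehat\Theta_k=g(E_0)$, $\Theta_k=g(A^{(k)})$ and $\Theta'_k=g(F_k(A))$.

Adjoining to $E$ a new matrix of rank at most $k+1$ never decreases $f$. It increases $f$ unless the matrix has rank $k+1$ and its row space is independent of $\operatorname{row}E$. Consequently $E_0\subseteq A^{(k)}\subseteq F_k(A)$, and $f$ is nondecreasing along this chain. This gives $\Theta_k,\Theta'_k\le\widehat\Theta_k$.

If $\Theta'_k=\widehat\Theta_k$, then $E_0$ maximizes $f$. Building $A^{(k+1)}$ from the split space $E_0$, one matrix of rank at most $k+1$ at a time, then shows that $A^{(k+1)}$ is split. So for $\kappa\le k$ the two integers differ by at least $1$. ∎

### C. Counting atoms

Draw $v$ uniformly from $V\setminus\{0\}$. By privacy, each single query is independent of $v$. Counting over all servers and rounds, define:

- $\nu_k$, the expected number of atoms of rank $k$, for $1\le k\le d$;
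- $\sigma_k$, the expected number of small components of depth at most $k$;
- $I$, the expected number of irregular rounds.

Put $\nu_0=NL/d-D$. This is the quantity to be bounded. Comparing numbers of atoms with dimensions gives

$$\nu_0+\nu_1+\dots+\nu_d\le NL/d-\sigma_d.\tag{9}$$

A small component has $\dim\operatorname{col}A^{(N)}\le2NB$. Given its query, it is therefore hit with probability at most $\theta=q^{2NB-K}$. Put $t=c\theta$. For $0\le k<d$, let

$$\Delta_k=(k+1)\pi_{k+1}\nu_{k+1}-(d-k)(1-\pi_k)\nu_k,\qquad H_k=\Delta_1+\dots+\Delta_k,$$

so that $H_0=0$. We claim that

$$\Delta_0\ge I-t\sigma_0,\tag{10}$$

$$H_k\ge-cI-t\sigma_k,\tag{11}$$

$$H_k\ge\sigma_k-cI-t\sigma_{k+1}.\tag{12}$$

To prove (10), let $\beta$ be the number of atoms of a round that lie in $v\otimes U$. Then $\Delta_0$ is the expected sum over rounds of

$$\beta+d\sum_n\dim A_n-Nb.$$

If the round has a component that is not small, this expression is at least $d(2B+1)-NB\ge1$. Otherwise we compare it with (6). A component $A$ has exactly $\dim(A\cap(v\otimes U))$ atoms in $v\otimes U$, unless it has depth $0$ and is hit. In that case the shortfall is at most $B$. So the expression is at least $w$ minus $B$ times the number of hit components of depth $0$. Taking expectations gives (10).

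By (8), $H_k$ is the expected sum of $\widehat\Theta_k$ over all components. In regular rounds, apply (7) and Lemma 2. In an irregular round, each server has at most $B$ atoms and at most $B$ components, so $\sum_A(\widehat\Theta_k(A)-1)\ge-c$. Taking expectations gives (11) and (12).

### D. Combining the inequalities

Define $\omega_d=0$ and, for $k=d-1,\dots,0$,

$$\omega_k=\frac{1+(d-k-1)(1-\pi_{k+1})\omega_{k+1}}{(k+1)\pi_{k+1}} .$$

Then $\sum_{k<d}\omega_k\Delta_k=\nu_1+\dots+\nu_d-d\omega_0\nu_0$, identically in the $\nu_k$. Substituting $\nu_k=y_k$ and using (4) shows that $d\omega_0=Y$. With (9), we obtain

$$(Y+1)\nu_0\le NL/d-\sigma_d-\sum_{k<d}\omega_k\Delta_k.\tag{13}$$

Let $\mu_k=(2t)^{k-d}$. We check that, for $0\le k<d$,

$$2t\omega_k\le\mu_k,\qquad c(\mu_k+\omega_{k+1})\le\omega_k.\tag{14}$$

Since $2N^3B\le4^{NB}$ and $K\ge4N^2B$, we have $2Nt\le q^{4NB-K}\le q^{-dK/N}$. In particular $t\le\frac12$. From $\pi_{k+1}\ge q^{-K}$, induction gives $\omega_k\le(Nq^K)^i$, where $i=d-k$. Hence

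$$2t\omega_k/\mu_k\le(2Nt)^{i+1}q^{iK}\le1,$$

because $\frac i{i+1}\le\frac dN$. This is the first inequality in (14).

For the second, note that $(k+1)\pi_{k+1}\le dq^{d-K}\le\theta/2$. It follows that $\omega_{d-1}\ge1/\theta$ and $\omega_k\ge\omega_{k+1}/\theta$, and so $\omega_k\ge\theta^{k-d}$. Therefore both $\mu_k$ and $\omega_{k+1}$ are at most $\omega_k/(2c)$.

Summation by parts now gives

$$\sum_{k<d}\omega_k\Delta_k=\omega_0\Delta_0+\sum_{k=1}^{d-1}(\omega_k-\omega_{k+1}-\mu_k)H_k+\sum_{k=0}^{d-1}\mu_kH_k .$$

All coefficients are nonnegative by (14). Apply (10), (11) and (12) to the three terms, respectively. In the resulting lower bound:

- the coefficient of $I$ is $\omega_0-c(\omega_1+\mu_0)\ge0$;
- for $k<d$, the coefficient of $\sigma_k$ is at least $\mu_k-t\omega_k-\mu_k/2\ge0$, since $t\mu_{k-1}=\mu_k/2$ for $k\ge1$;
- the coefficient of $\sigma_d$ is $-t\mu_{d-1}=-\frac12$.

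Thus (13) gives $(Y+1)\nu_0\le NL/d$. Equivalently, $D\ge\frac{NL}d\cdot\frac Y{Y+1}$, which is $R\le R_0$. ∎

## VI. Subfield-Linear Schemes (Proof of Theorem 2)

Subspaces of $V$ and of dual spaces are taken over $GF(q)$. All other dimensions and ranks in this section are over $GF(r)$. Let $\Lambda=\dim U=mL$.

### A. Scheme, correctness and privacy

Traces are known to reduce download in code repair [10] and in homomorphic secret sharing [11]. Here they make zero requests more likely.

Choose a $GF(r)$-basis of $U$ whose first $d$ members lie in the first $j$ layers, and cut it into groups of $d$. For each group $u_1,\dots,u_d$, with $GF(q)$-span $U'$, independently draw a uniform $a\in V\otimes U'$. Send $a,\ a+v\otimes u_1,\dots,\ a+v\otimes u_d$ to the $N$ servers.

Over all groups, the differences span $v\otimes U$, so the scheme is correct. Each server sees independent uniform requests, so it is private. In the first group, each request is zero with probability at least $q^{-jK}$. Hence $D\le N\Lambda/d-Nq^{-jK}$, which gives (3).

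### B. Converse: aligning the queries

Put $G=\Lambda-dD/N$, so that the excess is $G/D$. We may assume $G\ge0$. For a subspace $S\subseteq V$, let $z_n(S)=\dim(A_n\cap(S\otimes U))$. Let $Z_s$ be the average of $\mathbb Ez_n(S)$ over $n$ and over all $s$-dimensional $S$.

For $v\notin S$, reduce the queries for $v$ modulo $S\otimes U$. Correctness gives, for every $n'$,

$$\sum_n(\dim A_n-z_n(S))\ge\Lambda+\dim A_{n'}-z_{n'}(S+\langle v\rangle).$$

This is the recursion of [4] in linear form. Averaging it and using privacy gives $Z_{s+1}\ge NZ_s+G$. Hence

$$G\le Z_1,\qquad Z_s\ge N^{s-1}Z_1.\tag{15}$$

It suffices to bound $Z_1$.

Fix $v$ and a realization of the queries, with sum $\Sigma$. Start with $X=\bigcap_n\bar A_n$, and choose $GF(r)$-linear maps $\Gamma_n:X\to A_n$ with $\overline{\Gamma_nx}=x$. The tuples $(x_n)\in X^N$ with $\sum_n\Gamma_nx_n=0$ form a space of dimension at most $\sum_n\dim A_n-\dim\Sigma$. If it is nonzero, we lower its dimension by replacing $X$ with a hyperplane that misses a nonzero entry of such a tuple. We repeat this until the sum of the spaces $\Gamma_nX$ is direct.

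Let $e=\max_n\dim A_n-\dim X$. Apply (6) to all layers at once, with $\Lambda$ in place of $b$. Its first line gives $e\le\sum_nz_n(\langle v\rangle)+w$. For uniform $v$, its second line gives $\mathbb Ew=NZ_1-NG$. Thus

$$\mathbb Ee\le2NZ_1.\tag{16}$$

Also $\dim A_n\le\Lambda+e$, since $\Gamma_1-\Gamma_2$ embeds $X$ in $v\otimes U$.

### C. Passing to a hyperplane

Let $T\ni v$ be an $s$-dimensional subspace of $V$. The space $X_T=\{x\in X:\Gamma_nx\in T\otimes U\}$ does not depend on $n$. Let $\ell$ be its dimension, and assume for now that $\ell>0$. For $\phi\in T^*$, define

$$\Gamma_n^\phi=(\phi\otimes\mathrm{id})\Gamma_n:X_T\to U,\qquad h_n(\phi)=\frac1\ell\dim\ker\Gamma_n^\phi .$$

Since $\Gamma_nX$ has codimension at most $e$ in $A_n$,

$$\ell h_n(\phi)\le z_n(\ker\phi)\le\ell h_n(\phi)+e,\tag{17}$$

including for $\phi=0$. If $\phi(v)=0$, then $\Gamma_n^\phi$ does not depend on $n$.

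Write $\operatorname{av}$ for the average over $T^*$, and $\operatorname{av}_i$ for the average over $\{\phi:\phi(v)=i\}$. Put $\eta=\frac1{N+4}$ and $\lambda=q^{-j}+\varepsilon$. Choose $\gamma\ge1$ with $(1-\eta)^\gamma\le\varepsilon$.

**Lemma 3.** *Some $n$ satisfies $\operatorname{av}_1h_n\le1/N$. Some $n$ and $i\in\{0,1\}$ satisfy $\operatorname{av}_ih_n^\gamma\le\lambda$.*

*Proof.* Let $\phi(v)=1$, and let $x_1,\dots,x_N\in X_T$ sum to zero, not all being zero. Then $\sum_n\Gamma_nx_n$ is a nonzero member of $v\otimes U$, so

$$\sum_n\Gamma_n^\phi x_n\ne0.\tag{18}$$

Hence the kernels of the $\Gamma_n^\phi$ are independent, and $\sum_nh_n(\phi)\le1$. This proves the first claim.

For the second claim, we may assume that every $n$ has a $\phi_n$ with $\phi_n(v)=1$ and $h_n(\phi_n)>1-\eta$. Otherwise $\operatorname{av}_1h_n^\gamma\le\varepsilon$ for some $n$.

For $\psi(v)=0$, put $\|\psi\|=\frac1\ell\operatorname{rank}\Gamma_1^\psi$. This is subadditive, and invariant under nonzero scalars of $GF(q)$. For $\alpha\in GF(r)^N$ with zero sum, let $\psi_\alpha=\sum_n\alpha_n\phi_n$. Then

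$$\Gamma_1^{\psi_\alpha}=\sum_n\alpha_n\Gamma_n^{\phi_n}-\sum_n\alpha_n\Gamma_n^{\phi_1}.$$

The first sum has rank less than $N\eta\ell$. For $\alpha\ne0$, the second is injective by (18). So $\|\psi_\alpha\|>1-N\eta=4\eta$, and the $r^d$ points $\psi_\alpha$ are pairwise more than $4\eta$ apart.

We now grow a subspace $J$ of $\{\psi:\psi(v)=0\}$, starting from $0$, whose nonzero members all have $\|\psi\|>2\eta$. While $\dim J<j$, we have $|J|<r^d$. So some $\psi_\alpha$ is more than $2\eta$ from every point of $J$, and by scalar invariance we may adjoin it. We end with $|J|=q^j$.

Each coset of $J$ in $\{\psi:\psi(v)=0\}$ contains at most one point with $\|\psi\|<\eta$. Therefore $\operatorname{av}_0h_1^\gamma\le q^{-j}+(1-\eta)^\gamma\le\lambda$. ∎

**Lemma 4.** *Fix $\xi:T^*\to[0,1]$ and $i\in\{0,1\}$. For $v$ uniform in $T\setminus\{0\}$, we have $\mathbb E|\operatorname{av}_i\xi-\operatorname{av}\xi|\le q^{1-s/2}$.*

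*Proof.* Expand $\xi(\phi)=\sum_{u\in T}\hat\xi(u)\chi(\phi(u))$, where $\chi$ is a nontrivial additive character of $GF(q)$. The difference of the averages is $\sum_{\alpha\ne0}\hat\xi(\alpha v)\chi(\alpha i)$. By Cauchy–Schwarz and Parseval, its mean square is at most $(q-1)^2/(q^s-1)\le q^{2-s}$. ∎

### D. Completing the converse

Below, $c_1,c_2$ depend only on $N,q,r,\varepsilon$. In particular, they do not depend on the integer $s_0\ge1$, which is chosen last. For $s_0\le s\le K$ and $x\ge0$, let

$$\Psi_s(x)=\min\{N^{s_0-s}x,\ \lambda^{s-s_0}x^\gamma\}.$$

This function is increasing and $\gamma N^{s_0-s}$-Lipschitz. Let $P_s$ be the average of $\mathbb E\Psi_s(z_n(S))$ over $n$ and over all $s$-dimensional $S$. We claim that, for $s>s_0$,

$$P_{s-1}\le(1+c_1q^{-s/2})P_s+c_1N^{s_0-s}Z_1.\tag{19}$$

Draw a uniform $s$-dimensional $T$, then a uniform nonzero $v\in T$, and then the queries for $v$. By privacy, $A_n$ is independent of $(T,v)$ for each $n$. Put $\xi_n(\phi)=z_n(\ker\phi)/z_n(T)$, with $0/0=0$, and

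$$\delta_n=\sum_{p\in\{1,\gamma\}}\ \sum_{i\in\{0,1\}}|\operatorname{av}_i\xi_n^p-\operatorname{av}\xi_n^p| .$$

Lemma 4 gives $\mathbb E[\delta_n\mid T,A_n]\le4q^{1-s/2}$.

Suppose $\ell>0$. By (17), $|h_n-\xi_n|\le e/\ell$. So for all $n,p,i$,

$$|\operatorname{av}_ih_n^p-\operatorname{av}h_n^p|\le\delta:=\sum_{n'}\delta_{n'}+2\gamma e/\ell .$$

The value $\operatorname{av}_0h_n^p$ is the same for all $n$. Lemma 3 therefore gives, for every $n$,

$$\operatorname{av}h_n\le\frac1N+3\delta,\qquad\operatorname{av}h_n^\gamma\le\lambda+3\delta .$$

An average of minima is at most the minimum of the averages, so

$$\operatorname{av}\Psi_{s-1}(\ell h_n)\le\big(1+3\delta\max\{N,1/\lambda\}\big)\Psi_s(\ell).$$

We have $\Psi_s(\ell)\le\Psi_s(z_{n'}(T))$ for every $n'$, and $\Psi_s(\ell)\le N^{s_0-s}\ell$. Hence

$$\operatorname{av}\Psi_{s-1}(\ell h_n)\le\Psi_s(z_n(T))+3\max\{N,1/\lambda\}\Big(\sum_{n'}\delta_{n'}\Psi_s(z_{n'}(T))+2\gamma N^{s_0-s}e\Big).$$

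If $\ell=0$, this inequality and (17) hold with $\ell h_n$ read as $0$.

By (17), replacing $\ell h_n(\phi)$ by $z_n(\ker\phi)$ on the left costs at most $\gamma N^{s_0-s+1}e$. After this replacement, the expectation of the left side, averaged over $n$, is at least $P_{s-1}$. Indeed, a nonzero $\phi$ gives a uniform $(s-1)$-dimensional subspace, and the term $\phi=0$ is the largest. The bound on $\delta_n$ and (16) now give (19).

Since $z_n$ takes integer values, $P_{s_0}=Z_{s_0}$. Since $\dim A_n\le\Lambda+e$, we have $P_K\le\lambda^{K-s_0}\Lambda^\gamma+2\gamma NZ_1$. Also, $\prod_{s\ge1}(1+c_1q^{-s/2})$ converges and $\sum_{s>s_0}N^{s_0-s}\le1$. Iterating (19) and using (15) therefore gives

$$N^{s_0-1}Z_1\le P_{s_0}\le c_2\big(\lambda^{K-s_0}\Lambda^\gamma+Z_1\big).$$

Choose $s_0$ with $N^{s_0-1}\ge c_2+1$. Then for $K\ge s_0$ the excess satisfies

$$G/D\le Z_1\le c_2\lambda^{K-s_0}(mL)^\gamma .$$

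The cases $K<s_0$ are absorbed into $c_0$, since $R\le1$. This proves (2). ∎
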